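# EXACT STEP-SIZE RANGES FOR A VISCOSITY ALGORITHM FOR SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sow, Sene, Ndiaye, El Yekheir and Djitte approximate a common solution of $m$ variational inequalities and a demicontractive fixed point problem by averaging $m$ projected steps, with positive weights $\lambda_i$ of sum less than one. We ask by which factors $c_i$ their step-size bounds can be multiplied, allowing each inequality its own constraint set. Put $q(r)=\sum\lambda_i(2-c_i)r_i^2-(\sum\lambda_ir_i)^2$. In $\ell_p$, $2\le p<\infty$, their theorem survives if and only if $q\ge0$ on $\mathbb R^m$, and this condition suffices in all the spaces they consider. In Hilbert spaces of dimension at least two, without the demicontractive mapping and for $c_i\ge1$, it survives if and only if $\sum\lambda_ic_i<1$ and $q\ge0$ on the hyperplane $\sum\lambda_ir_i=0$. This second range includes iterations that are not quasi-nonexpansive. For equal factors, both criteria remain exact with a single constraint set.

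**Keywords and phrases:** System of variational inequalities, sharp step size, demicontractive mappings, inverse strongly accretive mappings, strong convergence

**2010 Mathematics Subject Classification:** 47H06, 47H09, 47J20, 47J25

## 1. INTRODUCTION

Let $E$ be a smooth real Banach space with normalized duality map $J$. Throughout, $E$ is *2-uniformly smooth*, and $s\ge1$ is a constant such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+s\|y\|^2,\qquad x,y\in E.\tag{1}$$
We take $s=p-1$ in $\ell_p$, $2\le p<\infty$, and $s=1$ in Hilbert spaces [20]. The space has a *weakly continuous duality map* if $J_\varphi x=\varphi(\|x\|)Jx/\|x\|$, with $J_\varphi0=0$, is weak-to-weak\* sequentially continuous for some gauge $\varphi$. Hilbert spaces and $\ell_p$ have this property.

Let $C\subset E$ be closed and convex. A mapping $T:C\to C$ is *$k$-demicontractive*, $0\le k<1$, if
$$\langle x-Tx,J(x-\omega)\rangle\ge\tfrac{1-k}2\|x-Tx\|^2,\qquad x\in C,\ \omega\in Fix(T).$$
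A mapping $A:C\to E$ is *$\alpha$-inverse strongly accretive*, $\alpha>0$, if $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,J(y-x)\rangle\ge0$ for all $y\in C$. The standard step-size bound for this problem is $2\alpha/s$, written $\alpha/K^2$ in [2, 18].

**Theorem 1** (Aoyama, Iiduka and Takahashi [2]). *Let $E$ be uniformly convex, let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$, and let $A$ be $\alpha$-inverse strongly accretive with $VI(C,A)\ne\emptyset$. If $0<\lambda<1$ and $0<\beta\le2\alpha/s$, then the iterates of $(1-\lambda)I+\lambda Q_C(I-\beta A)$ converge weakly to a point of $VI(C,A)$.*

Sow et al. [18] combined a simultaneous version of this step with Moudafi's viscosity method [15]. Fix positive weights $\lambda_0,\dots,\lambda_m$ of sum one. Unmarked sums over $i$ run from $1$ to $m$. By a *problem* we mean the following data:

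- closed convex sets $C_1,\dots,C_m\subset C$, with sunny nonexpansive retractions $Q_i:E\to C_i$;
- $\alpha_i$-inverse strongly accretive mappings $A_i:C\to E$ and steps $\beta_i>0$;
- a $k$-demicontractive $T:C\to C$, with $I-T$ demiclosed at $0$ and $\Gamma:=Fix(T)\cap\bigcap_iVI(C_i,A_i)\ne\emptyset$;
- a $b$-contraction $f:C\to C$ and a point $x_0\in C$;
- numbers $\theta_n$ in a compact subinterval of $(0,(1-k)/s)$, and $t_n\in(0,1)$ with $t_n\to0$ and $\sum t_n=\infty$.

With $T_\theta=(1-\theta)I+\theta T$, the algorithm is
$$x_{n+1}=t_nf(x_n)+(1-t_n)ST_{\theta_n}x_n,\qquad S=\lambda_0I+\sum\lambda_iG_i,\quad G_i=Q_i(I-\beta_iA_i).\tag{2}$$
The displayed algorithm in [18] interchanges $\theta_n$ and $1-\theta_n$. We use the version treated in its proof.

**Theorem 2** (Sow et al. [18, Theorem 6]). *Let $E$ be uniformly convex with a weakly continuous duality map. If $C_i=C$ and $\beta_i\le2\alpha_i/s$ for all $i$, then (2) converges strongly to the unique $x^*\in\Gamma$ satisfying*
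$$\langle f(x^*)-x^*,J(\omega-x^*)\rangle\le0,\qquad\omega\in\Gamma.\tag{3}$$

In this paper, we study when this conclusion holds under the bounds
$$0<\beta_i\le c_i\,\frac{2\alpha_i}s,\qquad i=1,\dots,m.\tag{4}$$
Define
$$q(r)=\sum\lambda_i(2-c_i)r_i^2-\Big(\sum\lambda_ir_i\Big)^2,\qquad\sigma=\sum\lambda_ic_i,$$
and consider two conditions:

**(A)** $q\ge0$ on $\mathbb R^m$.

**(B)** $\sigma<1$, and $q(r)\ge0$ whenever $\sum\lambda_ir_i=0$.

By the Cauchy–Schwarz inequality, (A) means that all $c_i<2$ and $\sum\lambda_i/(2-c_i)\le1$. The second half of (B) means that either all $c_i\le2$, or one factor, say $c_1$, exceeds $2$, the others are less than $2$, and
$$\sum_{i\ge2}\frac{\lambda_i}{2-c_i}\le\frac{\lambda_1}{c_1-2}.\tag{5}$$

The closest earlier results concern Hilbert spaces. Systems with separate constraint sets are studied in [8]. Relaxed forward-backward steps with $\beta<4\alpha$ are treated by Giselsson [10], Giselsson and Moursi [11], and Bartz, Dao and Phan [4]. In particular, [4, Propositions 2.4 and 2.5] show that $S$ is averaged when $q$ is positive definite. For a single inequality, longer steps are known to be usable for gradients (see [1]) and for strongly monotone operators with a line search [9]. In Banach spaces, the results known to us keep the bound $2\alpha/s$.

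Our results go further in the following respects:

(i) Condition (A) suffices in all the spaces of Theorem 2, boundary included, and is necessary in $\ell_p$, $2\le p<\infty$.

(ii) In Hilbert spaces of dimension at least two, with $T=I$ and $c_i\ge1$, condition (B) is necessary and sufficient. When (B) holds and (A) fails, $S$ can increase the distance to a solution, so averagedness is unavailable. We use multipliers of the kind introduced by Zames and Falb [21] and Willems and Brockett [19], and applied to optimization in [13].

(iii) With a common set and a common factor $c\ge1$, the exact range in (i) is $c\le1+\lambda_0$. In (ii) it is $c<1/(1-\lambda_0)$, together with the further restriction $c\le2$ as soon as $m\ge2$.

For example, take $\lambda_0=1/2$, $T=I$ and equal ratios $\beta_i/\alpha_i$ in a Hilbert space. Theorem 2 allows ratios up to $2$, averagedness allows ratios below $3$, and the true range consists of the ratios below $4$.

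## 2. PRELIMINARY

**Lemma 1** (Bruck [6]). *If $Q$ is a sunny nonexpansive retraction of $E$ onto a closed convex set $C'$, then $Qz$ is the unique $y\in C'$ with $\langle z-y,J(v-y)\rangle\le0$ for all $v\in C'$.*

It follows that $Fix(G_i)=VI(C_i,A_i)$ and
$$\langle z-z'-(Qz-Qz'),J(Qz-Qz')\rangle\ge0.\tag{6}$$

**Lemma 2** (Karlovitz [12], Bruck [6]). *Every nonempty closed convex subset of a normed plane is a nonexpansive retract of that plane. Every nonexpansive retract of a uniformly smooth Banach space is a sunny nonexpansive retract.*

**Lemma 3** (Browder [5]; Chang, Kim and Wang [7]). *Let $E$ be uniformly convex. If $S:C\to C$ is nonexpansive, then $I-S$ is demiclosed. Also, for each ball there is a continuous strictly increasing $g$, with $g(0)=0$, such that for $y_0,\dots,y_m$ in the ball and $i\ge1$,*
$$\Big\|\sum_{j=0}^m\lambda_jy_j\Big\|^2\le\sum_{j=0}^m\lambda_j\|y_j\|^2-\lambda_0\lambda_ig(\|y_0-y_i\|).$$

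**Lemma 4** (Saejung and Yotkaew [17]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$, where $\tau_n\in(0,1)$ and $\sum\tau_n=\infty$. If $\limsup b_{n_j}\le0$ along every subsequence with $\liminf(a_{n_j+1}-a_{n_j})\ge0$, then $a_n\to0$.*

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2$. By (1),
$$0\le\phi(x-v,y)\le\phi(x,y)-2\langle v,Jx-Jy\rangle+s\|v\|^2.\tag{7}$$
Optimizing over $v$ gives the standard estimate
$$\phi(x,y)\ge\|Jx-Jy\|^2/s.\tag{8}$$
Since $\phi(x,y)\le s\|x-y\|^2$, the map $J$ is Lipschitz.

Call a square matrix *hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. The next lemma is a form of the inequality of Willems and Brockett [19].

**Lemma 5.** *Let $H$ be a Hilbert space and $C'\subset C$ a closed convex set. Let $B:C\to H$ be $\frac1{2c}$-inverse strongly accretive, with $0\in VI(C',B)$. For $x_0,\dots,x_N\in C$, put*
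$$y_j=P_{C'}(x_j-Bx_j),\qquad a_j=Bx_j-B0,\qquad\nu_j=x_j-a_j-y_j.$$
*If $(M_{jl})$ is hyperdominant, then $\sum_{j,l}M_{jl}\langle\nu_j,y_l\rangle\ge0$. If it is also symmetric, then $\sum_{j,l}M_{jl}\langle a_j,x_l-a_l/(2c)\rangle\ge0$.*

*Proof.* Add the point $x=0$, at which $y=a=\nu=0$, and border the matrix so that all row and column sums vanish. Off-diagonal entries stay nonpositive. The two sums now equal
$$\sum_{j\ne l}M_{jl}\langle x_j-Bx_j-y_j,y_l-y_j\rangle\quad\text{and}\quad-\frac12\sum_{j\ne l}M_{jl}\Big\langle a_j-a_l,x_j-x_l-\frac{a_j-a_l}{2c}\Big\rangle.$$
Both are nonnegative. □

## 3. STRONG CONVERGENCE THEOREMS

We begin with Banach spaces. The individual mappings $G_i$ need not be nonexpansive.

**Lemma 6.** *Under (4) and (A), $S$ is nonexpansive. Suppose also that $E$ is uniformly convex, $\omega\in\Gamma$, $\{z_n\}\subset C$ is bounded and $\|z_n-\omega\|-\|Sz_n-\omega\|\to0$. Then $z_n-G_iz_n\to0$ for every $i$. In particular, $Fix(S)=\bigcap_iVI(C_i,A_i)$ in such a space.*

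*Proof.* For $x,x'\in C$, put
$$\xi=x-x',\quad y_i=G_ix-G_ix',\quad v_i=\frac{\beta_i}{c_i}(A_ix-A_ix'),\quad r_i=\frac{\|J\xi-Jy_i\|}{\sqrt s}.$$
By (4), $2\langle v_i,J\xi\rangle\ge s\|v_i\|^2$, so $\|\xi-v_i\|\le\|\xi\|$. Let $e_i=2\langle v_i,J\xi-Jy_i\rangle-s\|v_i\|^2$. From (7) and (8),
$$e_i\le r_i^2\le\phi(\xi,y_i),\qquad\phi(\xi-v_i,y_i)\le\phi(\xi,y_i)-e_i.$$
By (6), $2\langle\xi-y_i,Jy_i\rangle\ge2c_i\langle v_i,Jy_i\rangle\ge-c_ie_i$. Hence
$$\begin{aligned}\|y_i\|^2&\le\|\xi\|^2+c_ie_i-\phi(\xi,y_i)\\&\le\|\xi\|^2+(c_i-1)r_i^2-\min\{1,c_i\}\phi(\xi-v_i,y_i).\end{aligned}$$

Put $y_0=\xi$, $r_0=0$, $w=Sx-Sx'$ and $\rho=\|J\xi-Jw\|/\sqrt s$. By (8) and the triangle inequality in $E^*$,
$$\sum_{i=0}^m\lambda_i\|y_i\|^2-\|w\|^2=\sum_{i=0}^m\lambda_i\phi(y_i,w)\ge\sum_{i=0}^m\lambda_i(r_i-\rho)^2\ge\sum\lambda_ir_i^2-\Big(\sum\lambda_ir_i\Big)^2.$$
Combining these estimates gives
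$$\|w\|^2\le\|\xi\|^2-q(r)-\sum\lambda_i\min\{1,c_i\}\phi(\xi-v_i,y_i).\tag{9}$$
Thus $S$ is nonexpansive.

Now take $x=z_n$ and $x'=\omega$. By (9), $\phi(\xi-v_i,y_i)\to0$. Therefore $\|y_i\|\le\|\xi-v_i\|+o(1)\le\|\xi\|+o(1)$ for every $i$. Since $\|w\|-\|\xi\|\to0$, Lemma 3 gives $\xi-y_i\to0$. The last assertion follows by taking a constant sequence. □

**Theorem 3.** *Let $E$ be 2-uniformly smooth and uniformly convex, with a weakly continuous duality map. Assume (A). For every problem satisfying (4), the sequence (2) converges strongly to the unique solution $x^*\in\Gamma$ of (3).*

*Proof.* **Step 1: cluster points.** For $\omega\in\Gamma$, Lemma 6 and (1) give
$$\|ST_\theta x-\omega\|^2\le\|T_\theta x-\omega\|^2\le\|x-\omega\|^2-\theta(1-k-s\theta)\|x-Tx\|^2.$$
Together with Lemmas 3 and 6 and the demiclosedness of $I-T$, this yields the following property.

**(P)** If $\{v_j\}\subset C$ is bounded and $\|v_j-\omega\|-\|ST_{\theta_{n_j}}v_j-\omega\|\to0$, then $v_j-ST_{\theta_{n_j}}v_j\to0$, and all weak cluster points of $\{v_j\}$ lie in $\Gamma$.

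For $x\in C$, choose a weak cluster point $\mathcal Rx$ of $\{(ST_{\theta_0})^nx\}$. By (P), $\mathcal Rx\in\Gamma$. Moreover, $\|\mathcal Rx-\omega\|\le\|x-\omega\|$ for all $\omega\in\Gamma$.

**Step 2: (3) has a solution.** We adapt Reich's minimization argument [16]. Take $\omega_0\in\Gamma$ and put $\omega_{n+1}=\mathcal R(t_nf(\omega_n)+(1-t_n)\omega_n)$. For $\omega\in\Gamma$, induction gives
$$\|\omega_n-\omega\|\le\max\{\|\omega_0-\omega\|,\|f(\omega)-\omega\|/(1-b)\}.$$
The same induction bounds $\{x_n\}$.

For a bounded real sequence $\{a_n\}$, let $\mathcal Ma_n$ be the limit of $\sum_{n\le N}t_na_n/\sum_{n\le N}t_n$ along a fixed free ultrafilter. Summing
$$\|\omega_{n+1}-\omega\|^2\le\|\omega_n-\omega\|^2+2t_n\langle f(\omega_n)-\omega_n,J(\omega_n-\omega)\rangle+O(t_n^2)$$
gives
$$\mathcal M\langle f(\omega_n)-\omega_n,J(\omega_n-\omega)\rangle\ge0,\qquad\omega\in\Gamma.\tag{10}$$

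The continuous, convex, coercive function $z\mapsto\mathcal M\|\omega_n-z\|^2$ has a minimizer on $C$. Applying $\mathcal R$ gives a minimizer $x^*\in\Gamma$. Comparing it with $x^*+t(f(x^*)-x^*)$ by means of (1), and letting $t\downarrow0$, we obtain
$$\mathcal M\langle f(x^*)-x^*,J(\omega_n-x^*)\rangle\le0.$$
With (10) for $\omega=x^*$, this gives $(1-b)\mathcal M\|\omega_n-x^*\|^2\le0$. Since $f$ and $J$ are Lipschitz, (10) now reduces to (3).

**Step 3: convergence.** The subdifferential inequality gives
$$\|x_{n+1}-x^*\|^2\le(1-(1-b)t_n)\|x_n-x^*\|^2+2t_nb_n,$$
where $b_n=\langle f(x^*)-x^*,J(x_{n+1}-x^*)\rangle$. Take a subsequence as in Lemma 4. Since $x_{n+1}-ST_{\theta_n}x_n\to0$, property (P) shows that all weak cluster points of $\{x_{n_j+1}\}$ lie in $\Gamma$.

Suppose $b_{n_j}\ge\varepsilon>0$ along a further subsequence. Then $\|x_{n_j+1}-x^*\|$ is bounded away from $0$ and $\infty$, so the corresponding pairings with $J_\varphi$ also have a positive lower bound. This contradicts weak continuity and (3). Lemma 4 gives $x_n\to x^*$. The argument applies to any solution of (3), which proves uniqueness. □

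Without $T$, the range in Hilbert spaces is larger.

**Theorem 4.** *Let $H$ be a real Hilbert space. Assume (B) and $c_i\ge1$ for all $i$. For every problem in $H$ with $T=I$ satisfying (4), the sequence (2) converges strongly to the unique point $x^*=P_\Gamma f(x^*)$.*

The set $\Gamma$ is closed and convex by Minty's lemma, so $x^*$ exists. Translate it to $0$. Until the end of this section we assume the hypotheses of Theorem 4 and write
$$a_i(x)=\beta_i(A_ix-A_i0),\qquad d_i(x)=x-G_ix.$$
These mappings are Lipschitz and vanish at $0$. The letter $M$ denotes constants depending only on the problem, the weights and the $c_i$, while $M_\varepsilon$ may also depend on $\varepsilon$. Applied coordinatewise, (B) gives
$$\sum\lambda_i(2-c_i)\|v_i\|^2\ge0\quad\text{whenever}\quad\sum\lambda_iv_i=0,\tag{11}$$
for vectors in any Hilbert space.

**Lemma 7.** *For $\varepsilon>0$ and $x\in C$, we have $\|d_i(x)\|\le\varepsilon\|x\|+M_\varepsilon\|x-Sx\|$. If $v_j\in C$, $v_j\rightharpoonup v$ and $v_j-Sv_j\to0$, then $v\in\Gamma$.*

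*Proof.* Put $h=x-Sx=\sum\lambda_id_i$. Adding the two inequalities of Lemma 5 for a single point gives
$$2\langle d_i,x\rangle\ge(2-c_i)\|d_i\|^2+c_i^{-1}\|a_i-c_id_i\|^2.$$
By (11), applied to $d_i-h/(1-\lambda_0)$, we have $\sum\lambda_i(2-c_i)\|d_i\|^2\ge-M\|h\|\|x\|$. Summation therefore gives $\|a_i-c_id_i\|^2\le M\|h\|\|x\|$. Consequently,
$$\sum\frac{\lambda_i}{2c_i^2}\|a_i\|^2\le\sum\frac{\lambda_i}{c_i}\langle a_i,x\rangle\le M\|h\|^{1/2}\|x\|^{3/2}.$$
Thus $\|d_i\|\le M\|h\|^{1/4}\|x\|^{3/4}$, and Young's inequality proves the first assertion.

For the second, we now have $d_i(v_j)\to0$, so $v\in C_i$. For $z\in C_i$, monotonicity and the projection inequality give
$$\langle A_iz,z-v_j\rangle\ge\langle A_iv_j,z-v_j\rangle\ge o(1).$$
Hence $\langle A_iz,z-v\rangle\ge0$, and Minty's lemma gives $v\in VI(C_i,A_i)$. □

The next estimate, over whole stretches of a sequence, replaces quasi-nonexpansiveness.

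**Lemma 8.** *There is $\kappa>0$ with the following property. Let $x_0,\dots,x_N\in C$ be arbitrary, and put $R=\max_n\|x_n\|$ and $u_n=x_n-Sx_{n-1}$. For every $\varepsilon>0$,*
$$\kappa\Big(\|x_N\|^2+\sum_{n=0}^N\|x_n-Sx_n\|^2\Big)\le MR\|x_0\|+\sum_{n=1}^N\big(\langle u_n,x_n\rangle+\varepsilon R\|u_n\|+M_\varepsilon\|u_n\|^2\big).$$

*Proof.* Put $u_0=x_0$. Extend the sequences $x$, $u$, $y_i=(G_ix_n)_n$, $a_i=(a_i(x_n))_n$ and $d_i=x-y_i$ by zero to elements of $\ell_2(\mathbb Z;H)$. Norms and inner products of sequences are taken in this space.

**Step 1: a change of variables.** Let $(Dv)_n=v_{n-1}$, and let $\Pi$ set the entries with $n>N$ equal to zero. By a *filter* we mean a real rational function of $D$ without poles in the closed unit disk. Every filter $F$ satisfies
$$\Pi F\Pi=\Pi F,\qquad\|Fv-F(1)v\|\le M_F\|(1-D)v\|.\tag{12}$$
Put
$$\rho_0=\frac{1-\sigma}{1+\sigma},\qquad\mu=\frac{1-\sigma}2,\qquad U=\frac{D-\rho_0}{1-\rho_0D},\qquad V=\frac{1-\rho_0}{1-\rho_0D}.$$
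Then $U$ is unitary, and direct calculation gives
$$\sigma(1-U)=V(1-D),\qquad U-VD=-\mu(1-U),\qquad V=1-\mu(1-U).\tag{13}$$
With $\eta_i=c_i-1\ge0$, define
$$L_i=c_i-\eta_iU=(c_i+\eta_i\rho_0)\frac{1-\rho_iD}{1-\rho_0D},\qquad\rho_i=\frac{c_i\rho_0+\eta_i}{c_i+\eta_i\rho_0}\in(0,1).$$
Since $U$ is unitary,
$$\|L_iv\|^2=\|L_i^*v\|^2=\|v\|^2+c_i\eta_i\|(1-U)v\|^2.\tag{14}$$

Let $\rho=\max_{0\le i\le m}\rho_i$, $F_i=(1-\rho D)/(1-\rho_iD)$ and $W=F_0/F_0(1)$. Define
$$Y_i=\Pi L_i^{-1}Wy_i,\qquad w=\Pi VWu,$$
$$X=(1-\lambda_0D)^{-1}\Big(D\sum\lambda_iL_iY_i+V^{-1}w\Big),\qquad h=\sum\lambda_i(X-L_iY_i).$$
The definition of $u$ says that $\Pi(1-\lambda_0D)x=\Pi(D\sum\lambda_iy_i+u)$. Hence
$$\Pi X=\Pi Wx,\qquad\Pi L_iY_i=\Pi Wy_i,\qquad(1-D)X=V^{-1}w-Dh.\tag{15}$$

Put $\Delta=\|h\|+\|u\|$, so that $\|(1-D)X\|\le M\Delta$. The sequence $(1-\rho_0D)(1-\lambda_0D)X$ vanishes for $n>N+2$. By (12), the part of $X$ with $n>N+2$ has norm at most $M\Delta$. The entries $X_{N+1},X_{N+2}$ differ from $X_{N+3}$ by at most $M\Delta$, so $\|X-\Pi X\|\le M\Delta$. Since $x=\Pi W^{-1}X$, (12) now gives
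$$\|X-x\|+\|(1-D)x\|\le M\Delta.\tag{16}$$
The entry of $(1-D)x$ at $N+1$ is $-x_N$. Also, $x_n-Sx_n=x_n-x_{n+1}+u_{n+1}$ for $0\le n<N$. Therefore
$$\|x_N\|^2+\sum_{n=0}^N\|x_n-Sx_n\|^2\le M\Delta^2.\tag{17}$$

**Step 2: one inequality for each index.** On the indices $0,\dots,N$, the filter $F_i$ is a lower triangular Toeplitz matrix $\mathsf F_i$ with coefficients
$$f^i_0=1,\qquad f^i_n=-(\rho-\rho_i)\rho_i^{n-1}\le0\quad(n\ge1),\qquad\sum_{n\ge1}|f^i_n|<1.$$
We claim that $\mathsf F_0^{\mathsf T}\mathsf F_i$ is hyperdominant for $0\le i\le m$. For $j>l$, its $(j,l)$ entry is
$$f^i_{j-l}\sum_{n=0}^{N-j}f^0_n\rho_i^n\le0.$$
The vector $\mathsf F_i\mathbf1$ is positive and nonincreasing, so $\mathsf F_0^{\mathsf T}\mathsf F_i\mathbf1\ge0$. Interchanging the two factors treats the entries with $j<l$ and the column sums.

The filters $W$ and $L_i^{-1}W$ are positive multiples of $F_0$ and $F_i$. Thus Lemma 5 and (15) give, with $\tilde a_i=\Pi Wa_i$,
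$$\langle X-\tilde a_i-L_iY_i,Y_i\rangle\ge0,\qquad\langle\tilde a_i,X\rangle-\|\tilde a_i\|^2/(2c_i)\ge0.$$
Adding these and maximizing over $\tilde a_i$, we obtain
$$2\langle X-L_iY_i,Y_i\rangle+c_i\|X-Y_i\|^2\ge0.$$
Put $Z_i=X-UY_i$, $e_i=L_iZ_i$ and $g_i=(1-U)Z_i$. Substituting $Y_i=U^*(X-Z_i)$, and then using (14), turns this inequality into
$$2\langle e_i,X\rangle\ge(2-c_i)\|Z_i\|^2+\eta_i\|g_i\|^2=(2-c_i)\|e_i\|^2+\eta_i^3\|g_i\|^2.\tag{18}$$

**Step 3: summation.** We have $e_i=c_i(1-U)X+U(X-L_iY_i)$. By (13) and (15),
$$\bar e:=\sum\lambda_ie_i=\sigma(1-U)X+Uh=w-\mu(1-U)h.$$
Put $\chi=\|(1-U)h\|^2\le4\|h\|^2$. The same identities give
$$\sigma\langle(1-U)h,X\rangle=\langle Vh,h-D^{-1}V^{-1}w\rangle\ge\|h\|^2-\tfrac\mu2\chi-M\|u\|\Delta.$$
Let $\Sigma$ be the sum of the right sides of (18), with weights $\lambda_i$. Then
$$\Sigma+\frac\mu\sigma(2\|h\|^2-\mu\chi)\le2\langle w,X\rangle+M\|u\|\Delta.\tag{19}$$

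If all $c_i\le2$, then $\Sigma\ge0$. Otherwise, say $c=c_1>2$, and write $\eta=c-1$. From (5) and $c_i\le1/(2-c_i)$ for $i\ge2$,
$$\sigma\le\lambda_1\Big(c+\frac1{c-2}\Big)=\frac{\lambda_1\eta^2}{c-2}.\tag{20}$$
Applying (11) to $(e_1-\bar e/\lambda_1,e_2,\dots,e_m)$ gives
$$\Sigma\ge\lambda_1\eta^3\|g_1\|^2-2(c-2)\langle e_1,\bar e\rangle+\frac{c-2}{\lambda_1}\|\bar e\|^2.$$
Here $\|\bar e\|^2\ge\mu^2\chi-M\|u\|\Delta$, and (14) gives
$$|\langle e_1,(1-U)h\rangle|=|\langle(1-U^*)Z_1,L_1^*h\rangle|\le\|g_1\|(\|h\|^2+c\eta\chi)^{1/2}.$$
Minimizing over $\|g_1\|$ and using $\eta^2-c(c-2)=1$, we find
$$\Sigma\ge\frac{(c-2)\mu^2}{\lambda_1\eta^2}\Big(\chi-\frac{c-2}\eta\|h\|^2\Big)-M|\langle w,e_1\rangle|-M\|u\|\Delta.$$
By (20), the first term is at least $-(\mu^2/\sigma)\max\{\|h\|^2-\chi,0\}$. Moreover,
$$2\|h\|^2-\mu\max\{\chi,\|h\|^2\}\ge(2-4\mu)\|h\|^2=2\sigma\|h\|^2.$$
In both cases, (19) therefore implies
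$$\mu\|h\|^2\le\langle w,X\rangle+M|\langle w,e_1\rangle|+M\|u\|\Delta.\tag{21}$$

**Step 4: return to the original variables.** The filter $VW-1$ is divisible by $1-D$, and $\langle w,x\rangle=\langle VWu,x\rangle$. Thus (16) gives
$$\langle w,X\rangle\le\langle u,x\rangle+M\|u\|\Delta.$$
By (15), $\Pi e_1=\Pi W(c_1(1-U)x+Ud_1)$. Filters have absolutely summable coefficients, so there is a fixed summable sequence $\gamma_j\ge0$, $j\in\mathbb Z$, with
$$|\langle w,e_1\rangle|\le M\|u\|\Delta+\sum_{n,l=0}^N\gamma_{n-l}\|u_n\|\|d_1(x_l)\|.$$
The terms with $n=0$ contribute at most $MR\|x_0\|$. By Lemma 7, Young's convolution inequality and (17), the others contribute at most
$$M\varepsilon R\sum_{n\ge1}\|u_n\|+M_\varepsilon\Big(\sum_{n\ge1}\|u_n\|^2\Big)^{1/2}\Delta.$$
Insert these bounds in (21) and add $\mu\|u\|^2$ to both sides. The left side is then at least $\mu\Delta^2/2$. By Young's inequality, the terms linear in $\Delta$ can be absorbed, leaving $\mu\Delta^2/4$. Finally, use $\|u_0\|^2=\langle u_0,x_0\rangle\le R\|x_0\|$ and (17), and rescale $\varepsilon$. □

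*Proof of Theorem 4.* Let $\{x_n\}$ be given by (2), and put $h_n=x_n-Sx_n$ and $u_{n+1}=t_n(f(x_n)-Sx_n)$. Then
$$\|u_{n+1}\|\le Mt_n(1+\|x_n\|),\qquad\|x_{n+1}\|\le M_0(\|x_n\|+t_n),\tag{22}$$
and
$$\langle u_{n+1},x_{n+1}\rangle\le\|u_{n+1}\|^2+t_n\big[\langle f(0),x_n\rangle-(1-b)\|x_n\|^2+M(1+\|x_n\|)\|h_n\|\big].$$
Apply Lemma 8 to $x_l,\dots,x_N$, with $R=\max_{l\le n\le N}\|x_n\|$, and use $t_n\to0$. For every $\varepsilon>0$, all sufficiently large $l$ and all $N\ge l$, we get
$$\kappa\|x_N\|^2\le M_1R\|x_l\|+\sum_{n=l}^{N-1}\Big(t_n\big[\langle f(0),x_n\rangle-(1-b)\|x_n\|^2+\varepsilon(1+R^2)\big]-\frac\kappa2\|h_n\|^2\Big),\tag{23}$$
where $M_1$ is independent of $\varepsilon$.

*The sequence is bounded.* Suppose not. Fix $\delta\in(0,1)$ with $2M_0M_1\delta<\kappa$, and let $\varepsilon=(1-b)\delta^2/2$. Choose $N$ with $R=\|x_N\|=\max_{n\le N}\|x_n\|$ large. Let $l$ be the least index such that $\|x_n\|\ge\delta R$ for $l\le n\le N$. Then $l\to\infty$ as $R\to\infty$. For large $R$, (22) gives $\|x_l\|\le2M_0\delta R$, and every term of the sum in (23) is negative. Hence $\kappa R^2\le2M_0M_1\delta R^2$, a contradiction.

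*The sequence tends to zero.* We have $\langle f(0),\omega\rangle\le0$ on $\Gamma$. Boundedness, weak compactness and Lemma 7 therefore give $\langle f(0),x_n\rangle\le\varepsilon+M_\varepsilon\|h_n\|^2$ for every $\varepsilon>0$. Fix any $\delta>0$. For all sufficiently large $l$ and all $N\ge l$, (23) yields
$$\kappa\|x_N\|^2\le M_2\|x_l\|+(1-b)\sum_{n=l}^{N-1}t_n\big(\delta^2/2-\|x_n\|^2\big),$$
with $M_2$ independent of $\delta$. Since $\sum t_n=\infty$, we have $\|x_n\|<\delta$ infinitely often.

If $N$ is large and $\|x_N\|\ge\delta$, let $l-1$ be the last index before $N$ with $\|x_{l-1}\|<\delta$. Then $\|x_l\|\le2M_0\delta$, so $\kappa\|x_N\|^2\le2M_0M_2\delta$. As $\delta$ is arbitrary, $x_n\to0$. □

## 4. SHARPNESS OF THE STEP-SIZE RANGES

Let $2\le p<\infty$ and $s=p-1$. We work in the plane with norm
$$\|(u,v)\|=\Big(\frac{|u+v|^p+|u-v|^p}2\Big)^{1/p}.$$
It is isometric to the span of the first two unit vectors of $\ell_p$, which is the range of a norm-one projection. By Lemma 2, its nonempty closed convex subsets are sunny nonexpansive retracts of $\ell_p$. For $p=2$, any plane in a Hilbert space will do. Taylor expansion gives
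$$\|(1,t)\|^2=1+st^2+O(t^4),\qquad J(1,t)=\big(1+O(t^2),\,st+O(t^3)\big).\tag{24}$$

**Lemma 9.** *Fix $\gamma>1$, and then a sufficiently small $\delta>0$. For all sufficiently small $|\eta|$, the operator*
$$B_\eta=\begin{pmatrix}\gamma\eta^2&-s\eta\\ \eta&\delta\end{pmatrix}$$
*is $1$-inverse strongly accretive. For $p=2$, so is the symmetric matrix with the same first column and with lower right entry $1/\gamma$.*

*Proof.* Put $\Psi_\eta(z)=\langle B_\eta z,Jz\rangle-\|B_\eta z\|^2$. By (24),
$$\Psi_\eta(1,t)\ge(\gamma-1)\eta^2-2\delta\eta t+\delta(s-\delta)t^2-O\big((|\eta|+|t|)^3\big).$$
For small $\delta$ the quadratic part is positive definite. Hence $\Psi_\eta(1,t)\ge0$ for $|\eta|,|t|\le\tau$, with some $\tau>0$.

For $z=(u,v)$ on the unit sphere, the ratio $(Jz)_2/v$ is continuous and positive when $v\ne0$, and tends to $s$ as $v\to0$. Take $\delta$ below its infimum. Then $\Psi_0(z)=\delta v((Jz)_2-\delta v)$ is positive on the compact set of unit vectors with $|v|\ge\tau|u|$. So is $\Psi_\eta$ for small $|\eta|$, and homogeneity proves the first assertion.

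The symmetric matrix has eigenvalues $0$ and $(1+\gamma^2\eta^2)/\gamma$, which lie in $[0,1]$ for small $|\eta|$. □

**Theorem 5.** *Let $E=\ell_p$, $2\le p<\infty$, or let $E$ be a Hilbert space of dimension at least two. Suppose $q(r)<0$ for some $r\in\mathbb R^m$. Given any $\alpha_i>0$ and $k\in[0,1)$, there is a problem with $\beta_i=2c_i\alpha_i/s$, linear $A_i$ and $T$, constant $\theta_n$ and $f=0$, for which $\|x_n\|\to\infty$ for every admissible $\{t_n\}$. Moreover:*

(a) *If $\sum\lambda_ir_i=0$, one can take $T=I$.*

(b) *If, in addition, $r$ has only two nonzero coordinates and all $c_i\ge1$, one can take $T=I$ and $C_1=\dots=C_m=C$.*

(c) *If $c_1=\dots=c_m>1+\lambda_0$, one can take $C_1=\dots=C_m=C$.*

*In Hilbert spaces, the $A_i$ can be gradients of convex quadratic forms.*

*Proof.* Put $e=(1,0)$. Take $C$ to be the plane and, for small numbers $\varepsilon_i$, set
$$C_i=\mathbb R(1,\varepsilon_i),\qquad A_i=\alpha_i^{-1}B_{-s\varepsilon_i/2}.$$
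The sunny nonexpansive retraction onto $C_i$ is the linear projection
$$Q_iz=\frac{\langle z,J(1,\varepsilon_i)\rangle}{\|(1,\varepsilon_i)\|^2}(1,\varepsilon_i).$$
We have
$$e-\beta_iA_ie=(1-\gamma c_is\varepsilon_i^2/2,\ c_i\varepsilon_i).\tag{25}$$
By (24), $G_ie=\tau_i(\varepsilon_i)(1,\varepsilon_i)$, where $\tau_i$ is smooth near zero and
$$\tau_i(t)=1+\tfrac s2\big((2-\gamma)c_i-2\big)t^2+O(t^4).$$
For small $\varepsilon>0$, choose $\varepsilon_i=\varepsilon r_i+O(\varepsilon^3)$ so that $\tau_i(\varepsilon_i)\varepsilon_i=\varepsilon r_i$. Then $w=Se$ has coordinates
$$w_1=1-\frac{s\varepsilon^2}2\sum\lambda_i\big(2-(2-\gamma)c_i\big)r_i^2+O(\varepsilon^4),\qquad w_2=\varepsilon\sum\lambda_ir_i.$$

In case (a), take $\gamma$ close to $1$ and then $\varepsilon$ small. We obtain $Se=w_1e$ with $w_1>1$. With $T=I$ and $x_0=e$,
$$x_n=w_1^n\prod_{j<n}(1-t_j)\,e,$$
and the norm tends to infinity because $t_j\to0$.

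In general, take $\vartheta<1$ close to $1$ and put
$$\zeta=\frac s{2\vartheta}-\delta,\qquad\eta=\frac{\zeta w_2}{w_1},\qquad T=I-\frac2{1-k}B_\eta,\qquad\theta_n=\theta=\frac{\vartheta(1-k)}s.$$
By Lemma 9, $T$ is $k$-demicontractive for small $\varepsilon$. Also, $I-T$ is demiclosed and $0\in\Gamma$. Direct calculation gives $T_\theta w=\mu e$, where
$$\mu=w_1+\frac{2\vartheta\zeta}s(s-\gamma\zeta)\frac{w_2^2}{w_1}.$$
The coefficient of $\varepsilon^2$ in $\mu$ tends to $-sq(r)/2>0$ as $(\gamma,\vartheta,\delta)\to(1,1,0)$. Choosing $\gamma,\vartheta$, then $\delta$, and finally $\varepsilon$, we obtain $\mu>1$. Starting from $x_0=w$ gives $x_n=\mu^n\prod_{j<n}(1-t_j)w$, whose norm again tends to infinity.

To obtain a common set, let $C$ be a convex cone containing $e$ in its interior and having $\mathbb R_+(1,\varepsilon_i)$ as a boundary ray. If $c_i\ge1$, the point $z$ in (25) lies across the line $C_i$ from $C$. Put $\nu=z-Q_iz$. Then $\langle\nu,Jy\rangle=0$ for $y\in C_i$, and every element of $C-Q_iz$ has the form $y-t\nu$ with $y\in C_i$ and $t\ge0$. Monotonicity of $J$ gives $\langle\nu,J(y-t\nu)\rangle\le0$. By Lemma 1, $Q_Cz=Q_iz$. The same holds for positive multiples of $z$.

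In case (b), the two nonzero $\varepsilon_i$ have opposite signs, and we take the cone between the two rays. For every other index, $A_ie=0$. Hence $Se$ is unchanged.

In case (c), take $r=(1,\dots,1)$, for which $q(r)=(1-\lambda_0)(1+\lambda_0-c_1)<0$. All the $\varepsilon_i$ coincide. Take $\delta<(1-k)/2$, fix $R>\zeta(1-\lambda_0)/\delta$, and let
$$C=\{(u,v):-R\varepsilon_1u\le v\le\varepsilon_1u\}.$$
Again $Se$ is unchanged. In the coordinate $t=v/(\varepsilon_1u)$, the action of $T$ on rays converges, as $\varepsilon\to0$, to
$$t\longmapsto t-\frac2{1-k}\big(\delta t+\zeta(1-\lambda_0)\big).$$
This increasing contraction has its fixed point in $(-R,1)$, so it maps $[-R,1]$ into $(-R,1)$. Since $T(1,\varepsilon_1t)$ has first coordinate $1+O(\varepsilon^2)$, we have $T(C)\subset C$ for small $\varepsilon$.

Only the first columns of the $A_i$ enter these orbits. In Hilbert spaces we may therefore use the symmetric matrices of Lemma 9 for the $A_i$, extended by zero on the orthogonal complement of the plane. □

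**Corollary 6.** *Fix the positive weights $\lambda_i$ and the factors $c_i$.*

(a) *In $\ell_p$, $2\le p<\infty$, the sequence (2) converges strongly for every problem satisfying (4) if and only if (A) holds.*

(b) *Let all $c_i\ge1$. In a Hilbert space of dimension at least two, (2) converges strongly for every problem with $T=I$ satisfying (4) if and only if (B) holds.*

(c) *For problems with $C_1=\dots=C_m=C$, both equivalences remain true when the $c_i$ are equal. Equivalence (b) also remains true when $m=2$.*

*Proof.* By Theorems 3, 4 and 5, only the necessity of $\sigma<1$ remains. Take $C=C_i=H$, $A_i=I/\alpha_i$ and $\beta_i=2c_i\alpha_i$, so that $S=(1-2\sigma)I$. If $\sigma>1$, $f=0$ and $x_0\ne0$, the sequence is unbounded.

If $\sigma=1$, take $f\equiv u\ne0$. Let $t_n=(n+2)^{-1}$ for odd $n$ and $t_n=(n+2)^{-2}$ for even $n$. Then $\xi_n=(-1)^nx_n$ satisfies
$$\|\xi_{n+1}-u\|\le(1-t_n)\|\xi_n-u\|+2\|u\|(n+2)^{-2}.$$
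Hence $\xi_n\to u$, and $\{x_n\}$ does not converge. □

**Remark 1.** Part (a) concerns the whole range of $\theta_n$ allowed in Theorem 2, and its counterexamples use $\theta_n$ near the upper limit. We have not determined the exact range for a prescribed $\theta$, for $T=I$ in $\ell_p$ with $p>2$, or for a common set with arbitrary unequal factors. For $T=I$ in $\ell_p$, Theorem 5(b) does show that no choice of weights permits all of $m\ge2$ steps to exceed $4\alpha_i/(p-1)$, even with a common set. By Theorem 3, any steps below these bounds are permitted once $\lambda_0$ is close enough to $1$.

## 5. APPLICATION TO CONVEX MINIMIZATION PROBLEMS

Let $H$ be a real Hilbert space of dimension at least two, and let $m\ge2$. Let $g_i:H\to\mathbb R$ be convex functions with $L_i$-Lipschitz gradients, $L_i>0$, having a common minimizer on a closed convex set $C$. Write $\Gamma=\bigcap_i\operatorname{argmin}_Cg_i$.

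**Theorem 7.** *Fix $\beta>0$ and positive weights $\lambda_0,\dots,\lambda_m$ of sum one. The sequence*
$$x_{n+1}=t_nf(x_n)+(1-t_n)\Big[\lambda_0x_n+\sum\lambda_iP_C\Big(x_n-\frac\beta{L_i}\nabla g_i(x_n)\Big)\Big]$$
*converges strongly for all such $C$ and $g_i$, and all $f$, $x_0$ and $\{t_n\}$ as in Section 1, if and only if*
$$(1-\lambda_0)\beta<2\qquad\text{and}\qquad\beta\le4.$$
*In that case its limit is the fixed point of $P_\Gamma f$.*

*Proof.* By the Baillon–Haddad theorem [3], $\nabla g_i$ is $L_i^{-1}$-inverse strongly accretive. Convexity gives $VI(C,\nabla g_i)=\operatorname{argmin}_Cg_i$. Sufficiency follows from Theorem 4 with $c_i=\max\{1,\beta/2\}$. If either inequality fails, then $\beta>2$, and Theorem 5(b) or the proof of Corollary 6 supplies a counterexample with convex quadratic $g_i$. □

**Remark 2.** One step can exceed $4/L_i$ if another compensates for it. For $m=2$ and steps with $\beta_iL_i\ge2$, the same argument gives the exact conditions
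$$\lambda_1\beta_1L_1+\lambda_2\beta_2L_2<2,\qquad\lambda_2(4-\beta_1L_1)+\lambda_1(4-\beta_2L_2)\ge0.$$

## REFERENCES

[1] B. Abbas and H. Attouch, *Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator*, Optimization 64 (2015); arXiv:1403.6312.

[2] K. Aoyama, H. Iiduka and W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. (2006), Article 35390.

[3] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. 26 (1977), 137–150.

[4] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. 82 (2022); arXiv:1910.14185.

[5] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc. 74 (1968), 660–665.

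[6] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. 47 (1973), 341–355.

[7] S. Chang, J. K. Kim and X. R. Wang, *Modified block iterative algorithm for solving convex feasibility problems in Banach spaces*, J. Inequal. Appl. (2010), Article 869684.

[8] Y. Censor, A. Gibali and S. Reich, *A von Neumann alternating method for finding common solutions to variational inequalities*, Nonlinear Anal. 75 (2012), 4596–4603.

[9] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming 53 (1992), 99–110.

[10] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. 31 (2021); arXiv:1908.07449.

[11] P. Giselsson and W. M. Moursi, *On compositions of special cases of Lipschitz continuous operators*, arXiv:1912.13165.

[12] L. A. Karlovitz, *The construction and application of contractive retractions in 2-dimensional normed linear spaces*, Indiana Univ. Math. J. 22 (1972), 473–481.

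[13] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), 57–95.

[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[15] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

[16] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. 75 (1980), 287–292.

[17] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. 75 (2012), 742–750.

[18] T. M. M. Sow, M. Sene, M. Ndiaye, Y. B. El Yekheir and N. Djitte, *Algorithms for a system of variational inequality problems and fixed point problems with demicontractive mappings*, J. Nigerian Math. Soc. 38 (2019), 341–361.

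[19] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control 13 (1968), 539–549.

[20] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16 (1991), 1127–1138.

[21] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.
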